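# On the Maximality of the Contraction Domain of the GSOR Method under Parameter Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Jiang and Zheng [J. Comput. Math. 28 (2010), pp. 901–912] studied the parameters for which the generalized successive overrelaxation (GSOR) method, with symmetric positive definite $A$ and $Q$, is a contraction in a weighted norm. Within a compact part of this contraction domain, the parameters may be changed arbitrarily from step to step without destroying convergence. We ask whether any larger open set has this property. The answer depends only on the largest eigenvalue $\mu_{\max}$ of $Q^{-1}B^TA^{-1}B$: a larger set exists if and only if an explicit cubic rational map has a trapping set on the real line. For $\mu_{\max}\ge1$ there is no larger set, and every contraction factor above one is a supremum of spectral radii of periodic GSOR iterations. For $\mu_{\max}<1/4$ there is a larger set, although no inner-product norm detects it. Between these thresholds the answer changes infinitely often, and the boundary between the two cases contains a Cantor set with endpoints $1/4$ and $1$. The results cover both nonsingular and singular but consistent augmented systems.

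*Mathematics subject classification:* 65F10, 15A60, 37E05.

*Key words:* Contraction domain, Augmented linear system, GSOR method, Variable relaxation parameters, Rational map.

## 1. Introduction

Consider the augmented linear system

$$
\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{m\times m}$ is symmetric positive definite, $B\in\mathbb R^{m\times n}$ has rank $r\ge1$, and $m\ge n$. If $r<n$, the system is singular, and we assume that it is consistent. Such systems arise in mixed finite element methods, constrained optimization and least-squares problems; see [2].

Golub, Wu and Yuan [6] introduced the SOR-like method for (1.1). Bai, Parlett and Wang [1] added a second parameter and found the convergence region and the optimal parameters of the resulting GSOR method. The singular case was treated in [13]. We allow the parameters to depend on the step, and write $\Pi=\{(\omega,\tau)\in\mathbb R^2:\omega\tau\ne0\}$.

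**Method 1.1** (The GSOR method with variable parameters). *Let $Q\in\mathbb R^{n\times n}$ be symmetric positive definite. Given $x^{(0)}$, $y^{(0)}$ and pairs $p_k=(\omega_k,\tau_k)\in\Pi$, compute for $k=0,1,\dots$*

$$
\begin{aligned}
x^{(k+1)}&=(1-\omega_k)x^{(k)}+\omega_kA^{-1}(b-By^{(k)}),\\
y^{(k+1)}&=y^{(k)}+\tau_kQ^{-1}(B^Tx^{(k+1)}+q).
\end{aligned}
$$

These assumptions on $A$, $B$ and $Q$ hold throughout, and $\mu_{\max}$ denotes the largest eigenvalue of $Q^{-1}B^TA^{-1}B$.

For the SOR method on a symmetric positive definite system, Ostrowski [12] proved that the relaxation factor may vary freely in any compact subset of the convergence interval $(0,2)$. The analogous statement for the GSOR method is false. Alternating the optimal pair of [1] with another convergent pair can cause divergence; see Example 4.1. This suggests the following notion.

**Definition 1.1.** An open set $\Omega\subset\Pi$ is a *switching domain* if Method 1.1 converges to a solution of (1.1) for all initial vectors and all sequences $(p_k)$ contained in a compact subset of $\Omega$. It is *maximal* if no switching domain properly contains it.

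Chen, Jiang and Zheng [3] defined the contraction factor of the GSOR method through the norm $(x^TAx+y^TQy)^{1/2}$, and gave sufficient conditions for it to be less than one. The set of all pairs with contraction factor less than one, the *contraction domain*, is a switching domain. Since it comes from one convenient norm, one expects it to be conservative. Is it?

In this paper we show that the contraction domain is maximal exactly when the map

$$
R_\mu(t)=t-2+\frac{2(t-1)}{t^2+\mu-1},\qquad \mu=\mu_{\max},\tag{1.2}
$$

sends no nonempty compact subset of $\mathbb R$ into its own interior. This condition holds for $\mu_{\max}\ge1$ and fails for $\mu_{\max}<1/4$. In between, each case occurs on infinitely many separate intervals. It also follows that every system (1.1) has a continuum of explicit maximal switching domains. Hence no single largest domain plays the role of Ostrowski's interval.

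Earlier work on variable parameters for (1.1), such as that of Hu and Zou [7], analyzes particular selection rules. To our knowledge, maximal switching domains have not been studied. The general relation between norms and products of matrices belongs to the theory of the joint spectral radius [8]. The closest work there is by Morris [11], who deduced uniqueness of a Barabanov norm from a transitivity property of a matrix semigroup, and showed that uniqueness can be sensitive to perturbations. We use a transitivity property of the same kind. To establish it, we use Conley's alternative between chains and trapping sets [4]. We also use the idea that, in low dimensions, chains can be followed at negligible quadratic cost; see Mather [9] and Fathi, Figalli and Rifford [5, Theorem 1.6].

Section 2 derives the map (1.2) from the iteration matrix. Section 3 proves the criterion for maximality and studies its dependence on $\mu_{\max}$. Section 4 gives two examples.

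## 2. Formulas for the Contraction Factor and the Boundary Map

Let $\mathcal H(p)$ be the iteration matrix of one step with $p=(\omega,\tau)$, and let $G=\operatorname{diag}(A^{1/2},Q^{1/2})$. Denote the nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$ by $\lambda_1,\dots,\lambda_r$. As in [3], take the singular value decomposition of $A^{-1/2}BQ^{-1/2}$. It gives an orthogonal similarity, independent of $p$, between $G\mathcal H(p)G^{-1}$ and $\widehat H(p)\oplus I_{n-r}$, where

$$
\widehat H(p)=h_{\lambda_1}(p)\oplus\dots\oplus h_{\lambda_r}(p)\oplus(1-\omega)I_{m-r}
$$

and

$$
h_\mu(p)=\begin{pmatrix}1-\omega&-\omega\sigma\\(1-\omega)\tau\sigma&1-\omega\tau\mu\end{pmatrix},\qquad\sigma=\sqrt\mu .
$$

The block $I_{n-r}$ corresponds to the null space of the coefficient matrix of (1.1). Therefore Method 1.1 converges to a solution for all initial vectors if and only if $\widehat H(p_k)\cdots\widehat H(p_0)\to0$.

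We write $|\cdot|$ for the Euclidean vector norm, $\|\cdot\|$ for the spectral norm, and $\rho$ for the spectral radius. The number

$$
\gamma(p)=\|\widehat H(p)\|
$$

is the contraction factor of [3] when $r=n$, and the semi-contraction factor when $r<n$. We use the first name in both cases.

Put $t=1/\omega-1/\tau$ and define

$$
g_\mu(p)=\frac2\omega-1-\mu-t^2=\frac2\tau-\mu-(t-1)^2,\qquad D_\mu=\{p\in\Pi:g_\mu(p)>0\}.\tag{2.1}
$$

Note that $D_\mu\subset D_\nu$ for $\nu\le\mu$. We begin with an elementary calculation.

**Lemma 2.1.** *Let $\mu>0$.*

*(a) If $g_\mu(p)>0$, then $\|h_\mu(p)\|<1$. If $g_\mu(p)<0$, then $\|h_\mu(p)\|>1$. If $g_\mu(p)=0$, then the singular values of $h_\mu(p)$ are $1$ and $|1-\omega|<1$.*

*(b) The contraction domain is $D_{\mu_{\max}}$. Outside it, $\gamma(p)=\|h_{\mu_{\max}}(p)\|$.*

*Proof.* Direct expansion gives

$$
\det h_\mu(p)=1-\omega,\qquad \|h_\mu(p)\|_F^2=1+(1-\omega)^2-\omega^2\tau^2\mu\,g_\mu(p).
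$$

Hence the singular values $s_1\ge s_2$ satisfy $(1-s_1^2)(1-s_2^2)=\omega^2\tau^2\mu\,g_\mu(p)$. If $g_\mu(p)\ge0$, then $0<\omega<2$, so $s_1s_2=|1-\omega|<1$ and $s_2<1$. This proves (a), and shows that $\gamma<1$ on $D_{\mu_{\max}}$.

Now let $g_{\mu_{\max}}(p)\le0$. The function $\mu\mapsto-\mu g_\mu(p)$ is convex, vanishes at $0$, and is nonnegative at $\mu_{\max}$. Its maximum on $[0,\mu_{\max}]$ is therefore attained at $\mu_{\max}$. For $2\times2$ matrices of fixed determinant, the spectral norm increases with the Frobenius norm. Thus $\|h_\mu(p)\|\le\|h_{\mu_{\max}}(p)\|$ on this interval. Since $h_0(p)=\operatorname{diag}(1-\omega,1)$, this also bounds $|1-\omega|$, and (b) follows. □

By continuity of $\gamma$, the set $D_{\mu_{\max}}$ is a switching domain.

On $D_\mu$ we have $0<\omega<2$, $0<\tau<2/\mu$ and $|1-\omega/\tau|=\omega|t|\le\sqrt{2\omega}$. Consequently, every sequence in $D_\mu$ has a subsequence along which

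$$
p_j\to p\in\Pi\ \text{ with }g_\mu(p)\ge0,\qquad\text{or}\qquad\omega_j\to0\ \text{ and }\ \tau_j/\omega_j\to1.\tag{2.2}
$$

The boundary of $D_\mu$ in $\Pi$ is the curve

$$
p(t)=(\omega(t),\tau(t))=\Big(\frac2{t^2+1+\mu},\ \frac2{(t-1)^2+\mu}\Big),\qquad t\in\mathbb R.
$$

Write $T_t=h_\mu(p(t))$. By Lemma 2.1, $T_t$ preserves length on exactly one line through the origin. We now find this line and its image.

Label the line through $e=(\xi,\eta)^T\neq0$ by $[e]=\sigma\eta/\xi\in\mathbb P=\mathbb R\cup\{\infty\}$. With the angle between lines as its metric, $\mathbb P$ is a circle of length $\pi$. Let $\delta(e,s)$ be the Euclidean distance from a vector $e$ to the line labelled $s$. The map $R=R_\mu$ in (1.2) has degree three, is continuous on $\mathbb P$, and fixes $\infty$.

**Lemma 2.2.** *For $t\in\mathbb R$, the matrix $T_t$ maps the line $R(t)$ isometrically onto the line $t$. For every $e\in\mathbb R^2$,*

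$$
\delta(T_te,t)=|1-\omega(t)|\,\delta(e,R(t)),\qquad |e|^2-|T_te|^2\le\delta(e,R(t))^2.\tag{2.3}
$$

*Proof.* With $(\omega,\tau)=p(t)$, set $w=(\sigma,t)^T$ and

$$
v=w-\tau\sigma\begin{pmatrix}1-t\\ \sigma\end{pmatrix}
=\frac\tau2\begin{pmatrix}\sigma(t^2+\mu-1)\\ t^3-2t^2+(1+\mu)t-2\mu\end{pmatrix}.
$$

Then $[w]=t$ and $[v]=R(t)$. Since $(1-t)^2+\mu=2/\tau$, the first expression gives $|v|^2=|w|^2-2\tau\mu+2\tau\mu=|w|^2$.

The matrix $T_t$ acts by $\xi'=\xi-\omega(\xi+\sigma\eta)$ and $\eta'=\eta+\tau\sigma\xi'$. For $(\xi,\eta)^T=v$ we have

$$
\xi+\sigma\eta=\tfrac12\tau\sigma(t-1)(t^2+1+\mu)=\tau\sigma(t-1)/\omega .
$$

Hence $\xi'=\sigma$ and $\eta'=t$, that is, $T_tv=w$. So $v$ and $w$ are right and left singular vectors for the singular value $1$. The other singular value is $|1-\omega|$, which gives (2.3). □

We shall use the identities

$$
R(t)-t=-\frac{2(t^2-t+\mu)}{t^2+\mu-1},\qquad
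R'(t)=\frac{\big((t-1)^2+\mu\big)\big(t^2+2t+\mu-1\big)}{(t^2+\mu-1)^2}.\tag{2.4}
$$

They give the following facts, where $a=\sqrt{1-\mu}$ when $\mu\le1$.

- **(R1)** If $\mu>1$, then $R$ maps $\mathbb R$ onto $\mathbb R$, and $R(t)<t$ for all real $t$.
- **(R2)** If $\mu\le1$, then $R(t)<t$ for $|t|>a$, and $R$ maps $(a,\infty)$ increasingly onto $\mathbb R$.
- **(R3)** If $\mu<1$, then $R(t)-t$ has the sign of $t^2-t+\mu$ on $(-a,a)$, and $R(t)\to+\infty$ as $t\uparrow a$.

For (R2), note that $t^2+\mu>1>t$ when $a<t<1$. It follows that an orbit starting below $-a$ (anywhere in $\mathbb R$, if $\mu>1$) decreases to $-\infty$.

## 3. Descriptions of Maximal Switching Domains

Call a nonempty compact set $K\subset\mathbb R$ a *trap* for $R_\mu$ if $R_\mu(K)\subset\operatorname{int}K$. A trap contains no pole of $R_\mu$. The first theorem reduces our question to the existence of traps.

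**Theorem 3.1.** *Let $A$ and $Q$ be symmetric positive definite, let $B\ne0$, and let (1.1) be consistent. With $\mu=\mu_{\max}$, the following statements are equivalent.*

*(a) The contraction domain $D_\mu$ is a maximal switching domain.*

*(b) For every $p\in\Pi\setminus D_\mu$,*

$$
\gamma(p)=\sup\Big\{\rho\big(\widehat H(p_k)\cdots\widehat H(p_1)\widehat H(p)\big):\ k\ge0,\ p_1,\dots,p_k\in D_\mu\Big\}.\tag{3.1}
$$

*(c) The map $R_\mu$ has no trap.*

*Moreover, if $R_\mu$ has a trap, then a single open set $\Omega\supsetneq D_\mu$ is a switching domain for all systems with $\mu_{\max}\le\mu$.*

*Proof.* **(c) implies (b).** Let $\mathcal S$ be the closure of the set of finite products of the matrices $h_\mu(p)$ with $p\in D_\mu$, the identity included. It is a compact semigroup, and it contains every $T_t$.

Write $s\rightsquigarrow s'$ if some element of $\mathcal S$ maps a unit vector on the line $s$ to a unit vector on the line $s'$. This relation is reflexive and transitive, and by compactness it is closed in $\mathbb P\times\mathbb P$. Lemma 2.2 gives $R(t)\rightsquigarrow t$. We show that $s\rightsquigarrow s'$ for all $s,s'\in\mathbb P$.

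*Step 1: $s\rightsquigarrow\infty$ for every real $s$.* This step does not use (c). Let $I=(a,\infty)$ if $\mu\le1$, and $I=\mathbb R$ otherwise. By (R1) and (R2), starting from $t_0=s$ we can choose $t_{j+1}\in I$ with $R(t_{j+1})=t_j$, and then $t_{j+1}>t_j$. A finite limit would be a fixed point of $R$ in $I$, so $t_j\to\infty$. Since $s\rightsquigarrow t_j$ for every $j$, closedness gives $s\rightsquigarrow\infty$.

*Step 2: $\infty\rightsquigarrow s$ for every real $s$.* Fix $M>|s|$ and put

$$
d=\max_{|t|\le M}|1-\omega(t)|<1 .
$$

Cut $\mathbb P$ into $N$ closed arcs of length $\varepsilon=\pi/N$. Draw an arrow $J\to J'$ between arcs whenever $R(J)\cap J'\ne\emptyset$. Choose an arc $J_0$ containing $s$, and let $K$ be the union of $J_0$ and all arcs reachable from it.

Every arc that meets $R(K)$ is contained in $K$, so $R(K)\subset\operatorname{int}K$. As there is no trap, $\infty\in K$. Take a shortest path $J_0\to\dots\to J_l$ with $\infty\in J_l$. Its arcs are distinct, so $l<N$. Choose $t_j\in J_j$ with $R(t_j)\in J_{j+1}$ for $j<l$, and put $t_l=\infty$. Let $k$ be the first index with $t_k\notin[-M,M]$.

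Take a unit vector $e_k$ on the line $t_k$, and define

$$
e_j=T_{t_j}e_{j+1}\quad(j=k-1,\dots,0),\qquad\beta_j=\delta(e_j,t_j).
$$

Both $t_{j+1}$ and $R(t_j)$ lie in $J_{j+1}$, and $|e_{j+1}|\le1$. Hence $\delta(e_{j+1},R(t_j))\le\beta_{j+1}+\varepsilon$. By (2.3),

$$
\beta_j\le d(\beta_{j+1}+\varepsilon),\qquad |e_{j+1}|^2-|e_j|^2\le(\beta_{j+1}+\varepsilon)^2 .
$$

Since $\beta_k=0$, induction gives $\beta_j+\varepsilon\le\varepsilon/(1-d)$. Therefore

$$
\beta_0\le\frac{\pi}{N(1-d)},\qquad 1-|e_0|^2\le\frac{N\varepsilon^2}{(1-d)^2}=\frac{\pi^2}{N(1-d)^2}.
$$

Now let $N\to\infty$ with $M$ fixed. Along a subsequence, the products $T_{t_0}\cdots T_{t_{k-1}}$ converge in $\mathcal S$, the starting vectors $e_k$ converge, and $e_0$ tends to a unit vector on the line $s$. Thus $s_M\rightsquigarrow s$ for some $s_M\in\mathbb P\setminus(-M,M)$. Letting $M\to\infty$ gives $\infty\rightsquigarrow s$.

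*Step 3.* Let $p\notin D_\mu$. By Lemma 2.1(b), there are unit vectors $e,e'$ with $h_\mu(p)e=\gamma(p)e'$. By Steps 1 and 2, some $P\in\mathcal S$ satisfies $Pe'=\pm e$. Hence $\rho(Ph_\mu(p))\ge\gamma(p)$. The spectral radius is continuous, and $h_\mu$ is a diagonal block of $\widehat H$. So the supremum in (3.1) is at least $\gamma(p)$. It is at most $\gamma(p)$ because each $\|\widehat H(p_i)\|<1$.

**(b) implies (a).** An open subset of $\Pi$ that properly contains $D_\mu$ contains a pair with $g_\mu\le0$. By (2.1) and openness, it also contains a pair $p$ with $g_\mu(p)<0$. Then $\gamma(p)>1$, so one of the products in (3.1) has spectral radius greater than one. The periodic sequence $p,p_1,\dots,p_k,p,p_1,\dots$ takes finitely many values, and Method 1.1 diverges along it for some initial vector.

**(a) implies (c), and the final assertion.** Suppose that $K$ is a trap. We construct $\Omega$.

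The compact sets $R(K)$ and $C=\mathbb P\setminus\operatorname{int}K$ are disjoint. Choose a Lipschitz function $f:\mathbb P\to[0,1]$ equal to $1$ near $R(K)$ and to $0$ near $C$. For real $t$, either $t\in K$ and $f=1$ near $R(t)$, or $t\in C$ and $f=0$ near $t$. In both cases,

$$
f(s')\le f(s)\quad\text{for all }(s,s')\text{ sufficiently close to }(R(t),t).\tag{3.2}
$$

Write $f(e)=f([e])$, where lines are always labelled using the fixed value $\sigma=\sqrt\mu$. We claim that there are $\alpha>0$ and $\mu'\in(0,\mu)$ such that

$$
2\alpha\big(f(e')-f(e)\big)\le1-|e'|\tag{3.3}
$$

whenever $\nu\in[\mu',\mu]$, $p\in D_\mu$, $|e|=1$ and $e'=h_\nu(p)e\ne0$.

If the claim fails, there are $\nu_j\le\mu$ tending to $\mu$, pairs $p_j\in D_\mu$, and unit vectors $e_j$ whose images $e_j'=h_{\nu_j}(p_j)e_j$ satisfy

$$
\Delta_j:=f(e_j')-f(e_j)>j\,(1-|e_j'|)>0.\tag{3.4}
$$

In particular $|e'_j|\to1$. Pass to a subsequence for which $e_j\to e=(\xi,\eta)^T$ and one alternative in (2.2) holds.

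In the first alternative, $|h_\mu(p)e|=1$. By Lemmas 2.1 and 2.2, there is a real $t$ with $p=p(t)$, $[e]=R(t)$ and $[h_\mu(p)e]=t$. Then (3.2) gives $\Delta_j\le0$ for large $j$, contradicting (3.4).

In the second alternative,

$$
h_{\nu_j}(p_j)=I_2-\omega_j\begin{pmatrix}1&\sigma\\-\sigma&0\end{pmatrix}+o(\omega_j).
$$

Thus $1-|e_j'|=\omega_j(\xi^2+o(1))$, while $\Delta_j=O(\omega_j)$ because $f$ is Lipschitz. If $\xi\ne0$, this contradicts (3.4). If $\xi=0$, then $[e]=\infty\in C$, so $\Delta_j=0$ for large $j$, again a contradiction. This proves (3.3).

Define $V(e)=|e|\exp(\alpha f(e))$ and $V(0)=0$. The function $V$ is continuous, positively homogeneous and comparable to $|e|$. From (3.3) and $|e'|\le\exp(|e'|-1)$ we obtain

$$
V(e')\le V(e)\exp\!\big(-\tfrac12(1-|e'|)\big),\qquad e'=h_\nu(p)e,\quad |e|=1,\tag{3.5}
$$

for $p\in D_\mu$ and $\nu\in[\mu',\mu]$. All these matrices therefore decrease $V$ strictly.

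Let $t_*=\max K$, which lies in $K\cap C$. By continuity, (3.5) also holds for $T_{t_*}$. It gives $V(T_{t_*}e)<V(e)$ unless $[e]=R(t_*)$. On that line $V(T_{t_*}e)=\exp(-\alpha)V(e)$, because $f(R(t_*))=1$ and $f(t_*)=0$. So $T_{t_*}$ decreases $V$ strictly on the whole unit circle.

By compactness, there are an open neighbourhood $U\subset\Pi$ of $p(t_*)$ and a number $\mu''\in[\mu',\mu)$ such that $h_\nu(p)$ decreases $V$ strictly for $p\in U$ and $\nu\in[\mu'',\mu]$. Since $g_{\mu''}(p(t_*))=\mu-\mu''>0$, we may shrink $U$ so that $U\subset D_{\mu''}$.

Put $\Omega=D_\mu\cup U$. Then $D_\mu\subsetneq\Omega\subset D_{\mu''}$. For $p\in\Omega$, the blocks $h_\nu(p)$ with $\mu''\le\nu\le\mu$ decrease $V$ strictly. The blocks with $0<\nu<\mu''$, and the block $(1-\omega)I_{m-r}$, decrease the Euclidean norm strictly. For each block, the factor of decrease is uniformly less than one on any compact subset of $\Omega$. Hence $\Omega$ is a switching domain whenever $\mu_{\max}\le\mu$. □

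**Remark 3.1.** No inner-product norm has a contraction domain that properly contains $D_{\mu_{\max}}$, even when a trap exists. Indeed, for $s<-1$ we have $R^j(s)\to-\infty$ and $R^j(s)\rightsquigarrow s$. With Step 1, this gives $\infty\rightsquigarrow s\rightsquigarrow\infty$. Suppose that an inner-product norm is not increased by any $\widehat H(p)$ with $p\in D_{\mu_{\max}}$. On the plane of the block $h_{\mu_{\max}}$, it is then constant along an arc of the Euclidean unit circle. So on that plane it is a multiple of the Euclidean norm, and by Lemma 2.1 no pair outside $D_{\mu_{\max}}$ is a contraction for it.

By Theorem 3.1, the contraction domain can be enlarged precisely when $\mu_{\max}$ belongs to

$$
\mathcal E=\{\mu>0:R_\mu\text{ has a trap}\}.
$$

The next theorem describes this set.

**Theorem 3.2.**

*(a) The set $\mathcal E$ is open, and $(0,\frac14)\subset\mathcal E\subset(0,1)$. It contains every $\mu$ for which $R_\mu$ has an attracting cycle in $\mathbb R$.*

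*(b) Let $0<\mu<1$ and $c=\sqrt{2-\mu}-1$. If the orbit of $c$ under $R_\mu$ is not a bounded subset of $\mathbb R$, then $\mu\notin\mathcal E$. Also, $\frac14\notin\mathcal E$.*

*(c) There is a Cantor set $\mathcal C\subset[\frac14,1]$, containing $\frac14$ and $1$, such that every neighbourhood of each of its points contains an open interval lying in $\mathcal E$ and an open interval disjoint from $\mathcal E$.*

*Proof.* **(a)** A trap remains a trap under small changes of $\mu$, so $\mathcal E$ is open. If $(t_i)$ is a real attracting cycle, choose radii $r_i>0$ with $|R'(t_i)|r_i<r_{i+1}$ cyclically. After all radii are multiplied by a sufficiently small constant, $\bigcup_i[t_i-r_i,t_i+r_i]$ is a trap.

For $\mu<\frac14$, the point $t=(1-\sqrt{1-4\mu})/2\in(0,\frac12)$ satisfies $t^2+\mu=t$. By (2.4) it is fixed, with

$$
R'(t)=\frac{3t-1}{1-t}\in(-1,1).
$$

Hence $\mu\in\mathcal E$.

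The least point $u$ of any trap $K$ satisfies $u<R(u)<\infty$. By (R1) and (R2), this forces $\mu<1$ and $u\in(-a,a)$. Thus $\mathcal E\subset(0,1)$, and $K\subset(-a,\infty)$.

**(b)** We use Fatou's theorem [10, §§8 and 10]. It states that, for a rational map of degree at least two, every cycle whose multiplier has modulus less than one or is a root of unity attracts the orbit of some critical point on the Riemann sphere.

A cubic rational map has four critical points. By (2.4), they are $c$, $-1-\sqrt{2-\mu}$ and $1\pm\mathrm i\sigma$. The second lies below $-a$, so its orbit tends to $-\infty$. The orbits of the last two stay away from the real line, because

$$
R(1\pm\mathrm i\sigma)=\pm\mathrm i\sigma,\qquad R(\pm\mathrm i\sigma)=\mp\mathrm i\sigma .
$$

We show that every trap $K$ meets the orbit of $c$. Suppose that it does not. Then $R'\neq0$ on $K$. Only finitely many components of $\operatorname{int}K$ meet the compact set $R(K)$, and $R$ maps the closure of each of them into one of them. Hence there are a compact interval $J\subset K$ and $k\ge1$ with $R^k(J)\subset\operatorname{int}J$.

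The map $R^{2k}$ has positive derivative on $J$ and sends $J$ into its interior. At its least fixed point in $J$, its derivative lies in $(0,1]$. By Fatou's theorem, the corresponding cycle of $R$ attracts a critical orbit. This cycle lies in $\operatorname{int}K$, so the orbit can only be that of $c$. That orbit then enters $K$, a contradiction.

Once the orbit of $c$ enters a trap, it stays there. This proves the first assertion.

For $\mu=\frac14$ we have $0<c<\frac12<a$. The map $R$ increases on $[c,a)$, and $R(t)>t$ on $(-a,a)$ except at the fixed point $\frac12$. So the orbit of $c$ increases to $\frac12$, and any trap would contain $\frac12$. The component of the trap containing $\frac12$ would be a compact interval $[u,v]\subset(-a,a)$ mapped into $(u,v)$. This contradicts $R(v)\ge v$.

**(c)** Put $c_j(\mu)=R_\mu^j(c)$, which is a continuous function from $(0,1)$ to $\mathbb P$. Call $\mu_0\in(\frac14,1]$ *special* if there are an index $j$ and an open interval $L\subset(\frac14,1)$ with endpoint $\mu_0$ such that $c_j$ is real on $L$ and

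$$
c_j(\mu)\to+\infty\qquad\text{as }\mu\to\mu_0\text{ in }L.
$$

The interval $L$ may be taken arbitrarily short. Since $c^2+\mu-1=-2c$, we have $c_1=c-3+1/c$. As $c\downarrow0$ when $\mu\uparrow1$, the point $1$ is special.

We claim that each such $L$ contains an open interval in $\mathcal E$, an open interval disjoint from $\mathcal E$, and a special point.

Let $\Phi_\mu:\mathbb R\to(a,\infty)$ be the inverse of the branch in (R2). It is increasing, and continuous jointly in $\mu$ and its argument. By Step 1 above, $\Phi_\mu^i(z)\to+\infty$ as $i\to\infty$. For $z\ge-1$, formula (1.2) gives $R(z+2)\ge z$, so $\Phi_\mu(z)\le z+2$.

Let $z=z(\mu)$ be one of the three functions $c$, $-1$, $a$. Fix $\mu_1\in L$, and choose $i\ge1$ such that $c_j(\mu)<\Phi_\mu^i(z)$ at $\mu=\mu_1$. The right side is at most $1+2i$ throughout $L$. So, on the way from $\mu_1$ to $\mu_0$, there is a first point $\mu_2\in L$ where equality holds. At that point $c_{j+i}=z$. We consider the three choices in turn.

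- If $z=c$, then $c$ lies on a real cycle with multiplier zero. By (a), a neighbourhood of $\mu_2$ lies in $\mathcal E$.
- If $z=-1$, then $c_{j+i}(\mu)<-a$ for all $\mu$ near $\mu_2$. For these $\mu$ the orbit of $c$ tends to $-\infty$, so $\mu\notin\mathcal E$ by (b).
- If $z=a$, then $\Phi_\mu^i(-a)<c_j(\mu)<\Phi_\mu^i(a)$ just before $\mu$ reaches $\mu_2$. There $c_{j+i}\in(-a,a)$ and $a-c_{j+i}\to0$. By (1.2), $c_{j+i+1}\to+\infty$, so $\mu_2$ is special.

This proves the claim.

Next we show that special points accumulate at $\frac14$. Fix $\mu_1\in(\frac14,1)$. By (R3), the orbit of $c$ at $\mu_1$ increases while it stays in $(-a,a)$, and it cannot converge to a point of $(-a,a]$ while doing so. Thus $c_j(\mu_1)\notin(-a,a)$ for some $j$. At $\mu=\frac14$, the whole orbit lies in $(-a,a)$.

Let $\mu_0\in(\frac14,\mu_1]$ be the least parameter at which some $c_i$ with $i\le j$ lies outside $(-a,a)$, and fix such an $i$. For $\frac14<\mu<\mu_0$ we have $0<c\le c_i<a$. By continuity, $a-c_i\to0$ as $\mu\uparrow\mu_0$. Hence $c_{i+1}\to+\infty$, and $\mu_0$ is special.

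Let $\mathcal C$ be the closure of the set of special points. It is compact and contains $\frac14$ and $1$. By the claim, it has no isolated points, and both kinds of intervals occur in every neighbourhood of each of its points. In particular it lies in the boundary of the open set $\mathcal E$, so it is nowhere dense. Thus $\mathcal C$ is a Cantor set. □

Rescaling $Q$ now gives maximal domains for every system, whatever the value of $\mu_{\max}$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, each of the sets*

$$
\Omega_\nu=\Big\{(\omega,\tau)\in\Pi:\ \Big(\frac1\omega-\frac{\nu}{\tau\mu_{\max}}\Big)^2+1+\nu<\frac2\omega\Big\},\qquad\nu\ge1,
$$

*is a maximal switching domain. These sets are distinct, and the union of any two of them is not a switching domain.*

*Proof.* Let $\theta=\mu_{\max}/\nu$. Replacing $(Q,\tau)$ by $(\theta Q,\theta\tau)$ leaves Method 1.1 unchanged and turns $\mu_{\max}$ into $\nu$. Under this change $\Omega_\nu$ becomes $D_\nu$, which is maximal by Theorems 3.1 and 3.2(a). The supremum of $\omega$ over $\Omega_\nu$ is $2/(1+\nu)$, so the sets are distinct. The last assertion follows from maximality. □

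## 4. Numerical Examples

Both examples can be checked by hand.

**Example 4.1.** Let $A=Q=I_2$ and $B=\operatorname{diag}(1,\frac14)$, so that $\mu_{\max}=1$. The optimal pair of [1] is $p=(0.64,4)$, with convergence factor $0.6$. The pair $p_1=(0.9,0.9)$ lies in the contraction domain, since $g_1(p_1)=2/9$. We have

$$
h_1(p)=\begin{pmatrix}0.36&-0.64\\1.44&-1.56\end{pmatrix},\qquad
h_1(p_1)=\begin{pmatrix}0.1&-0.9\\0.09&0.19\end{pmatrix}.
$$

The product $h_1(p_1)h_1(p)$ has trace $-1.614$ and determinant $0.036$. Its spectral radius is about $1.591$, so alternating the two convergent steps causes divergence. By (3.1), inserting suitable strings of contractive steps between the optimal steps brings the growth per period arbitrarily close to $\gamma(p)\approx2.241$.

**Example 4.2.** Table 4.1 shows the answer alternating as $\mu_{\max}$ increases. Each row follows from Theorems 3.1 and 3.2, and the listed orbits are obtained by substitution into (1.2).

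Table 4.1: Maximality of the contraction domain.

| $\mu_{\max}$ | Behaviour of $R_{\mu_{\max}}$ | Maximal? |
|---|---|---|
| $(0,\frac14)$ | attracting fixed point | no |
| $\frac14$ | the orbit of $c$ tends to the neutral fixed point $\frac12$ | yes |
| $\frac{89}{225}$ | $c=\frac4{15}\mapsto\frac{61}{60}\mapsto-0.905\ldots<-a=-0.777\ldots$ | yes |
| $\frac{49}{100}$ | two-cycle $\frac9{10}\pm\frac1{\sqrt2}$ with multiplier $-\frac{23}{49}$ | no |
| $\frac{14}{25}$ | $c=\frac15\mapsto\frac{11}5\mapsto\frac{41}{55}\mapsto-\frac{311}{55}<-a$ | yes |
| $[1,\infty)$ | $R(t)<t$ at every real $t$ that is not a pole | yes |
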